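# The Optimal Trade-off between Size and Error in Aggregated Generalized Transportation Models with a Fixed Number of Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to factors depending only on the number $m\ge2$ of sources, how accurately a generalized transportation problem can be represented by a model with $K$ customers. The data are normalized, the same model must serve all supply vectors, and the error is the tolerance needed in the optimal cost and in the supplies. We prove that a) for arbitrary positive arc multipliers, $K$ of the original customers with modified demands give the a priori bound $O(K^{-1-1/(2m)})$, b) in the worst case no model with $K$ customers has a smaller order of error, even if the multipliers differ from one at a single source only, and c) the best clustering into $K$ groups has worst-case error of order $K^{-1/(m-1)}$. For the classical transportation problem the optimal order is $K^{-1-1/(m-1)}$, against $K^{-2/(m-1)}$ for clustering.

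**Keywords:** Generalized Transportation Model; Aggregation; A Priori Error Bounds; Discrepancy Theory

## 1 Introduction

A modeler who replaces a large optimization problem by a small one has to decide how small it may be. In transportation models the customary reduction merges the customers into clusters and averages their data [2,13]. The loss of accuracy is estimated by a priori bounds, available before the small model is solved, or by a posteriori bounds, which use its solution.

Zipkin [15] obtained bounds of both kinds for the classical transportation problem (TP). In the generalized transportation problem (GTP) a unit delivered from source $i$ to customer $j$ consumes $d_{ij}$ units of supply. For this problem Evans [7] gave a posteriori bounds. Litvinchev and Rangel [10], responding to a conjecture that a priori bounds are unavailable for the GTP, derived such bounds for multipliers of the form $d_{ij}=p_it_j$. They then tested experimentally whether the bounds can guide the choice of the aggregation level.

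These bounds evaluate a clustering that has already been chosen. They leave two questions open:

- What accuracy can be guaranteed in advance at a given aggregation level, whatever the multipliers and the number of customers?
- Can that accuracy be reached by clustering?

We answer both questions for a fixed number $m\ge 2$ of sources, when the small model has to be valid for all supply vectors. Table 1 gives the worst-case error of the best model with $K$ customers, for normalized data and with a tolerance in both cost and supplies (Section 2). Each entry is proved from above and from below, with constants depending only on $m$.

| | Best clustering | Best model of any form with $K$ customers |
|---|---|---|
| TP | $K^{-2/(m-1)}$ | $K^{-1-1/(m-1)}$ |
| GTP | $K^{-1/(m-1)}$ | $K^{-1-1/(2m)}$ |

*Table 1. Exact orders of the worst-case aggregation error.*

Thus accuracy $\varepsilon$ in the GTP may require on the order of $\varepsilon^{-(m-1)}$ clusters, while $O(\varepsilon^{-2m/(2m+1)})$ reweighted original customers always suffice. The last exponent is below one for every $m$. The rank-one assumption of [10] marks a real boundary: such multipliers reduce to the TP by a change of units, whereas multipliers of rank two already force the GTP exponent $1+1/(2m)$.

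The closest earlier results come from other fields. Zonoids in $\mathbb R^{m+1}$ are approximated by sums of $K$ segments with optimal error $K^{-1/2-3/(2m)}$ [3,12,14]. When $m=2$ each customer contributes a segment in $\mathbb R^3$, and our exponent $5/4$ is the zonoid exponent, obtained without a logarithmic factor by Siegel [14]. For $m\ge3$ our exponent is strictly larger than the zonoid one. For the TP, discrepancy bounds for boxes [1] lead to an error of $K^{-1}$ times a power of $\log K$. Coresets for capacitated clustering [4,8] also preserve transportation costs for all capacities. They allow the sources to move, but they concern metric costs without multipliers, and their size bounds grow at least as $\varepsilon^{-2}$. The exponent $2/(m-1)$ occurs in the related problem of merging the outputs of a channel [9].

Our upper bounds use the scheme of repeated partial coloring of Matoušek [12], with Siegel's treatment of unequal weights [14], the coloring lemma of Lovett and Meka [11], and the hierarchical bases of sparse grids [5]. The fact specific to the GTP is that the mixed derivative of a customer's dual function is a measure on a single line in the space of prices. This fact drives both the upper and the lower bound.

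Section 2 defines the models and the error. Section 3 derives the a priori bounds, and Section 4 shows that they cannot be improved. Section 5 determines the error of clustering.

## 2 The original and the aggregated models

Let $S=\{1,\dots,m\}$, $m\ge2$, be the sources and let $T$ be a finite set of customers. The original problem is

$$
z(a)=\min\Big\{\sum_{i\in S}\sum_{j\in T}c_{ij}x_{ij}\ :\ \sum_{j\in T}d_{ij}x_{ij}\le a_i,\ \ \sum_{i\in S}x_{ij}=b_j,\ \ x\ge0\Big\},\tag{OP}
$$

where $b_j>0$ and $d_{ij}>0$. The supply vector $a\in\mathbb R^m$ is a parameter, and $z(a)=+\infty$ if the problem is infeasible. The problem is a TP if all $d_{ij}=1$. It is *normalized* if

$$\sum_j b_j=1,\qquad 0\le c_{ij}\le1,\qquad 0<d_{ij}\le1 .$$

An *aggregated model of size $K$* is any problem of the form (OP) with the same sources and at most $K$ customers. Its costs may be any real numbers, and its demands and multipliers any positive numbers. Its optimal value is denoted by $\bar z(a)$. Two constructions are of special interest.

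A *clustering* splits the demands as $b_j=\sum_{k=1}^K b_{jk}$, $b_{jk}\ge0$. Customer $k$ of the aggregated model has demand $\sum_jb_{jk}$, and its costs and multipliers are the averages of the original ones with weights $b_{jk}$. When each customer belongs to one cluster we speak of a *partition*; this is the aggregated GTP of [7,10].

A *selection* keeps at most $K$ original customers, with their own costs and multipliers, and gives them new demands with the same total as before.

Two models with different multipliers are in general feasible for different supplies. We therefore define the *error* $e$ of an aggregated model as the least $\varepsilon\ge0$ such that

$$
\bar z(a+\varepsilon\mathbf 1)\le z(a)+\varepsilon\quad\text{and}\quad z(a+\varepsilon\mathbf 1)\le\bar z(a)+\varepsilon\qquad\text{for all }a\in\mathbb R^m, \tag{1}
$$

where $\mathbf 1=(1,\dots,1)$. For a vector $u$ of source prices put

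$$
f_j(u)=\min_{i\in S}\,(c_{ij}+d_{ij}u_i),\qquad H(u)=\sum_{j\in T}b_jf_j(u),
$$

and let $\bar H$ be the same function for the aggregated model.

**Proposition 1.** *The error equals*

$$e=\sup_{u\ge0}\frac{|H(u)-\bar H(u)|}{1+|u|_1}.$$

*If $|H-\bar H|\le\varepsilon$ for all $u\ge0$, then the two models are feasible for the same supplies, and $|\bar z(a)-z(a)|\le\varepsilon$ for these supplies.*

**Proof.** Linear programming duality gives $z(a)=\sup_{u\ge0}(H(u)-u\cdot a)$ and, for $u\ge 0$, $H(u)=\inf_a(z(a)+u\cdot a)$. By the first formula, $\bar H\le H+\varepsilon(1+|u|_1)$ implies the first inequality in (1). The second formula gives the converse. Now exchange the two models. The last assertion follows from the first formula. ∎

Throughout, $C$ and $\kappa$ denote positive constants depending only on $m$. Their values may change from line to line.

## 3 The error bounds

**Theorem 1.** *Let (OP) be normalized and let $K\ge1$.*

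*(a) There is a selection of size $K$ with $e\le CK^{-1-1/(2m)}$.*

*(b) If (OP) is a TP, there is a selection of size $K$ that is feasible for the same supplies as (OP) and satisfies $|\bar z(a)-z(a)|\le CK^{-1-1/(m-1)}$ for all of them.*

When the supplies have some slack, part (a) bounds the usual difference of optimal values.

**Corollary.** *Let $\varepsilon=CK^{-1-1/(2m)}$ be the bound in (a). If (OP) is feasible for $a-\sigma\mathbf 1$, where $\sigma\ge\varepsilon$, then the selection in (a) satisfies*

$$|\bar z(a)-z(a)|\le(1+1/\sigma)\,\varepsilon .$$

**Proof.** The function $z$ is convex and its finite values lie in $[0,1]$. Hence $z(a)-z(a+\varepsilon\mathbf 1)\le z(a-\varepsilon\mathbf 1)-z(a)\le\varepsilon/\sigma$. Combine this with (1). ∎

**Remark 1.** Part (a) applies to arbitrary positive data, with tolerances relative to $D_0=\sum_jb_j\max_ic_{ij}$ for the cost and $D_i=\sum_jb_jd_{ij}$ for supply $i$. Indeed, divide the objective by $D_0$ and constraint $i$ by $D_i$. Let $t_j$ be the largest of the $2m$ coefficients of customer $j$, so that $W=\sum_jb_jt_j\le m+1$. Replacing $(b_j,c_{ij},d_{ij})$ by $(b_jt_j/W,\,c_{ij}/t_j,\,d_{ij}/t_j)$ divides $H$ by $W$ and gives a normalized problem. The total demand is then preserved in the new units. Similarly, a problem with $d_{ij}=p_it_j$ is a TP with supplies $a_i/p_i$, demands $b_jt_j$ and costs $c_{ij}/t_j$, so part (b) covers the class studied in [10].

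### 3.1 Removing a fixed fraction of the customers

Call $x\in[-1,1]^n$ a *partial coloring* if at least $n/2$ of its coordinates are $\pm1$.

**Proposition 2.** *Consider $n\ge n_0(m)$ customers with $0\le c_{ij}\le1$, $0<d_{ij}\le1$, and weights $w_j\in[0,1]$. There is a partial coloring $x$ such that the numbers $y_j=w_jx_j$ satisfy $\sum_jy_j=0$ and*

$$
\Big|\sum_jy_jf_j(u)\Big|\le Cn^{-1/(2m)}(1+|u|_1)\qquad\text{for all }u\ge0. \tag{2}
$$

*If all $d_{ij}=1$, the right-hand side can be replaced by $Cn^{-1/(m-1)}$.*

**Proof of Theorem 1, assuming Proposition 2.** If $K<2n_0$, keep any one customer and enlarge $C$. Otherwise, suppose that $N>K$ customers remain. The $n=\lfloor N/2\rfloor$ smallest demands are at most $2/N$. Apply Proposition 2 to these customers with $w_j=Nb_j/2$. After changing the sign of $x$ if necessary, at least $n/4$ coordinates equal $-1$.

Replace each of these $n$ demands $b_j$ by $b_j(1+x_j)$. The total demand is unchanged, at least $N/12$ customers disappear, and $H(u)$ changes by at most $CN^{-1-1/(2m)}(1+|u|_1)$. For a TP the change is at most $CN^{-1-1/(m-1)}$. Repeat until at most $K$ customers remain. The changes are dominated by a geometric series, and Proposition 1 gives the result. ∎

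To prove Proposition 2 we use the following result of Lovett and Meka [11, Theorem 4], with their precision parameter sent to zero by compactness.

> If $v_1,\dots,v_J\in\mathbb R^n$ and $t_1,\dots,t_J\ge0$ satisfy $\sum_l\exp(-t_l^2/16)\le n/16$, then there is a partial coloring $x$ with $|v_l\cdot x|\le t_l|v_l|_2$ for all $l$.

Say that a matrix has *type* $(N,A)$ if there is a subspace of dimension at most $N$ from which every column has squared Euclidean distance at most $A$.

**Lemma 1.** *Let finitely many matrices $\Lambda_k$ with $n\ge64$ columns have types $(N_k,A_k)$, where $\sum_kN_k\le n/64$. Let $w\in[0,1]^n$. Then there is a partial coloring $x$ such that $y_j=w_jx_j$ satisfies $\sum_jy_j=0$ and*

$$\sum_k|\Lambda_ky|_\infty\le23\Big(\sum_kA_k^{1/3}\Big)^{3/2}.$$

**Proof.** Multiplying column $j$ by $w_j$ preserves the type. Write the resulting matrix as $\Lambda_k'+\Lambda_k''$, where $\Lambda_k'$ has rank at most $N_k$ and the squares of the entries of $\Lambda_k''$ sum to at most $nA_k$.

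Impose $w\cdot x=0$ and $\Lambda_k'x=0$ for all $k$. This takes at most $1+n/64\le n/32$ vectors with threshold zero. Put $B=(512\sum_kA_k^{1/3})^{1/2}$ and require $|v\cdot x|\le BA_k^{1/3}$ for every nonzero row $v$ of $\Lambda_k''$. Since $\exp(-t^2/16)\le16/t^2$, these rows contribute at most

$$\sum_{k:\,A_k>0}\frac{16\,nA_k}{B^2A_k^{2/3}}\le\frac n{32}$$

to the sum in the theorem of Lovett and Meka. That theorem gives $x$, and $\sqrt{512}<23$. ∎

We also need an elementary alternative. Let $s$ be a vector of $q$ nonnegative integers, let $r$ be a positive integer, and put $\sigma=|s-r\mathbf 1|_\infty$. Then

$$
|s|_\infty\ge r+\frac{\sigma}{2q}\qquad\text{or}\qquad|s|_1\le qr-\frac\sigma2. \tag{3}
$$

Indeed, if the first inequality fails, then one coordinate equals $r-\sigma$ and the others are less than $r+\sigma/(2q)$.

### 3.2 Arbitrary multipliers

Here we prove (2). Let $r\ge1$ be an integer, to be chosen later, and let $L=2mr$. Prices of different magnitudes are handled through the functions

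$$
g_{j\ell}(v)=2^{-\ell}f_j(2^\ell v)=\min_i\,(2^{-\ell}c_{ij}+d_{ij}v_i),\qquad \ell=0,\dots,L.
$$

They are 1-Lipschitz on $\mathbb R^m$ in the maximum norm.

*The expansion.* Recall the Faber–Schauder system on $[0,1]$. At level $0$ the nodes are $p=0,1$, the basis functions are $1-v$ and $v$, and the coefficient of a function $\chi$ is $\chi(p)$. At level $s\ge1$ the nodes are the odd multiples $p$ of $h=2^{-s}$, the basis functions are the hats of height one on $[p-h,p+h]$, and the coefficient is $\chi(p)-\frac12\chi(p-h)-\frac12\chi(p+h)$.

On $[0,1]^m$ take tensor products, and write $\lambda_{s,p}(g)$ for the coefficient of $g$ at a node $p$ of level $s=(s_1,\dots,s_m)$. Level $s$ has at most $2^{m+|s|_1}$ nodes, and its basis functions are nonnegative with sum at most one. The expansion over $s\in\{0,\dots,L\}^m$ is the piecewise multilinear interpolant on the grid of mesh $2^{-L}$.

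Let $\Lambda_{s\ell}$ be the matrix with entries $\lambda_{s,p}(g_{j\ell})$, with rows indexed by $p$ and columns by $j$. For every $y\in[-1,1]^n$ we obtain

$$
\max_{v\in[0,1]^m}\Big|\sum_jy_jg_{j\ell}(v)\Big|\le\sum_{s\in\{0,\dots,L\}^m}|\Lambda_{s\ell}\,y|_\infty+n2^{-L}. \tag{4}
$$

*The size of the coefficients.* Fix $g=g_{j\ell}$. On $[0,1]^m$,

$$
g(v)=\int_0^2\prod_{i}\chi_{i,t}(v_i)\,dt,
$$

where $\chi_{i,t}(v_i)$ is the indicator of the condition $2^{-\ell}c_{ij}+d_{ij}v_i>t$. Each $\chi_{i,t}$ is monotone. At a positive level its coefficient is therefore at most $\frac12(\chi_{i,t}(p+h)-\chi_{i,t}(p-h))$ in absolute value, and the integral of this bound over $t$ is at most $h$. At any level its coefficients have absolute values at most one, with sum at most two. Using the integral bound in a coordinate of largest level, we get

$$
\sum_p|\lambda_{s,p}(g)|\le2^{m+1},\qquad\max_p|\lambda_{s,p}(g)|\le2\cdot2^{-|s|_\infty}. \tag{5}
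$$

Consequently $\Lambda_{s\ell}$ has both the type $(C2^{|s|_1},0)$ and the type $(0,C2^{-|s|_\infty})$.

*The types.* Put $\sigma=|s-r\mathbf 1|_\infty$. We claim that, with constants independent of $r$,

$$
\Lambda_{s\ell}\ \text{ has type }\ \big(C2^{mr-\kappa(\ell+\sigma)},\ C2^{-r-\kappa(\ell+\sigma)}\big). \tag{6}
$$

If $\sigma\ge\ell/(4m)$, then $\ell+\sigma\le(4m+1)\sigma$, and (6) follows from (3) and the two types just found.

Suppose that $\sigma<\ell/(4m)$. We use the fact that $g$ is nearly homogeneous when $\ell$ is large. Since $\ell/(4m)\le r/2$, all $s_i$ are positive and the steps $h_i=2^{-s_i}$ are at most $2^{-\ell/(4m)}$. Put

$$
\gamma=\frac1{4m(m+1)},\qquad\zeta=2^{-r-\gamma\ell},\qquad\tau=2^{-r+m\gamma\ell}.
$$

Then $\tau\le1$ and $\tau2^{-\ell/(4m)}=\zeta$.

The coefficient $\lambda_{s,p}(g)$ is a linear combination of the values $g(p+\xi)$, $\xi_i\in\{-h_i,0,h_i\}$. The weights sum to zero, and their absolute values sum to $2^m$. Use the same formula to define $\lambda(p)$ for every $p\in\mathbb R^m$. This function is $2^m$-Lipschitz and satisfies $|\lambda|\le2^m|h|_\infty$. For $1\le\theta\le1+\tau$, a comparison of the affine pieces of $g$ gives

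$$|g(\theta p+\xi)-\theta g(p+\xi)|\le\tau\,(2^{-\ell}+|h|_\infty).$$

It follows that

$$
|\lambda(\theta p)-\lambda(p)|\le2^m\tau\,(2^{-\ell}+2|h|_\infty)\le C\zeta. \tag{7}
$$

Divide the nodes of level $s$ into classes, independently of the customer. The nodes with $|p|_\infty\le\zeta$ form one class. Every other node is uniquely written as $p=\theta p'$, where $1\le\theta<1+\tau$ and $|p'|_\infty=t_\nu:=(1+\tau)^{-\nu}$ for an integer $\nu\ge0$. Here $t_\nu>\zeta/2$. Cut the surface $\{v\ge0:|v|_\infty=t_\nu\}$ into at most $m(3t_\nu/\zeta)^{m-1}$ pieces of diameter at most $\zeta$. Two nodes are in the same class if their points $p'$ lie in the same piece.

Since $\sum_\nu t_\nu^{m-1}\le2/\tau$, the number of classes is at most

$$C\zeta^{-(m-1)}/\tau=C2^{mr-\gamma\ell}.$$

By (7) and the Lipschitz property, $\lambda$ varies by at most $C\zeta$ on a class. If $\tilde\lambda(p)$ denotes its average over the class of $p$, then (5) yields

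$$
\sum_p(\lambda(p)-\tilde\lambda(p))^2\le C\zeta\cdot2\sum_p|\lambda(p)|\le C2^{-r-\gamma\ell}.
$$

Taking the subspace of vectors that are constant on classes, and noting that $\ell+\sigma\le2\ell$, we obtain (6).

*The coloring.* The sum of $2^{-\kappa(\ell+\sigma)/3}$ over all $\ell\ge0$ and $s\in\mathbb Z^m$ is finite and independent of $r$. Hence the types in (6) satisfy

$$\sum N\le C_12^{mr},\qquad\sum A^{1/3}\le C2^{-r/3}$$

for some $C_1=C_1(m)\ge1$. Choose the largest $r$ with $64C_12^{mr}\le n$; it is positive for $n\ge n_0$. Lemma 1 and (4) give a partial coloring such that, for all $\ell\le L$ and $v\in[0,1]^m$,

$$\Big|\sum_jy_jg_{j\ell}(v)\Big|\le C2^{-r/2}+n2^{-L}\le Cn^{-1/(2m)}.$$

If $|u|_\infty\le2^L$, take the least $\ell\ge0$ with $|u|_\infty\le2^\ell$ and put $v=2^{-\ell}u$. Since $2^\ell\le2(1+|u|_1)$, this gives (2). For larger $u$, the number $f_j(u)/|u|_\infty$ differs from $g_{jL}(u/|u|_\infty)$ by at most $2^{-L}$, and (2) follows again. ∎

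### 3.3 Unit multipliers

We now prove the second part of Proposition 2. Let all $d_{ij}=1$. Since we shall have $\sum_jy_j=0$, subtracting $\min_iu_i$ from all prices does not change $\sum_jy_jf_j(u)$. After that, replacing $u_i$ by $\min(u_i,1)$ changes no $f_j$. It suffices, therefore, to consider $u\in[0,1]^m$.

Let $\chi_1,\dots,\chi_{m-1}$ be the 8-periodic indicator of $[0,4]$, and $\chi_m$ that of $[0,2]$. The continuous function

$$\Phi(v)=\int_0^8\prod_i\chi_i(v_i-t)\,dt$$

equals $\min_iv_i-v_m+2$ on $[0,2]^m$. Thus, with $c_j=(c_{1j},\dots,c_{mj})$,

$$
\sum_jy_jf_j(u)=\sum_jy_j\Phi(c_j+u)+\sum_jy_jc_{mj}. \tag{8}
$$

The Fourier coefficient of $\Phi$ at $k\in\mathbb Z^m$ vanishes unless $\sum_ik_i=0$. Its modulus is at most $8\prod_i\max(1,|k_i|)^{-1}$.

Assign to such a $k$ the first index $i$ at which $|k_i|$ is largest, and the vector $s=(s_l)_{l\ne i}$ of least nonnegative integers with $|k_l|\le2^{s_l}$. Let $\Phi_{is}$ be the part of the Fourier series with label $(i,s)$. It has at most $C2^{|s|_1}$ terms, each of modulus at most $C2^{-|s|_1-|s|_\infty}$. In particular, $\sum\Phi_{is}$ converges absolutely and uniformly to $\Phi$.

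Each $\Phi_{is}(c_j+u)$ is a real trigonometric polynomial of degree at most $2^{s_l}$ in the variable $u_l-u_i$, $l\neq i$. Take the grid with $8\cdot2^{s_l}$ equally spaced points per period in that variable, and let column $j$ of $\Lambda_{is}$ list the values on this grid. By Bernstein's inequality, the maximum modulus of any polynomial of these degrees is at most $2^{m-1}$ times its maximum modulus on the grid.

By the discrete Parseval identity, a column has squared norm at most

$$C2^{|s|_1}\cdot2^{|s|_1}\cdot2^{-2|s|_1-2|s|_\infty}=C2^{-2|s|_\infty}.$$

Hence $\Lambda_{is}$ has the types $(C2^{|s|_1},0)$ and $(0,C2^{-2|s|_\infty})$.

For a given $r$, retain finitely many labels, so that the omitted part of the series is uniformly at most $2^{-r}/n$. Add the one-row matrix $(c_{mj})_j$, of type $(1,0)$. Choosing the types according to (3) with $q=m-1$ gives

$$\sum N\le C_12^{(m-1)r},\qquad\sum A^{1/3}\le C2^{-2r/3}.$$

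Take the largest $r$ with $64C_12^{(m-1)r}\le n$. By Lemma 1, the expression (8) is at most $C2^{-r}\le Cn^{-1/(m-1)}$ in absolute value. This completes the proofs of Proposition 2 and Theorem 1. ∎

### 3.4 Disaggregation

A selection has no fixed-weight disaggregation. It does provide a price rule for serving the original customers, although the accuracy that we prove for this rule is lower than that of the optimal value.

**Proposition 3.** *Let both models be normalized, with $e\le\varepsilon$, $0<\varepsilon\le1$, and let $\bar z(a)<\infty$. There is a rule, depending only on the aggregated model, $a$ and $\varepsilon$, that splits the demand of any customer according to its own costs and multipliers. Applied to (OP), it costs at most $\bar z(a)+(2m+6)\sqrt\varepsilon$ and uses at most $a_i+(2m+6)\sqrt\varepsilon$ units of supply $i$.*

**Proof.** For $v=(v_0,\dots,v_m)\ge0$ put $G(v)=\sum_jb_j\min_i(v_0c_{ij}+v_id_{ij})$, and define $\bar G$ likewise. Proposition 1 gives $|G-\bar G|\le\varepsilon|v|_1$.

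Let $h=\sqrt\varepsilon$, $|v|_1=1$, and let $\xi$ be uniform on $[0,1]^{m+1}$. Rule $v$ splits each demand according to the probabilities that the sources are cheapest at $v+h\xi$. Its vector of cost and supply usage is $y(v)=\mathbb E\nabla G(v+h\xi)$ in (OP), and $\bar y(v)=\mathbb E\nabla\bar G(v+h\xi)$ in the aggregated model. Integrating each partial derivative in its own coordinate gives $|y(v)-\bar y(v)|_\infty\le2(m+2)\varepsilon/h$.

Since $\bar G$ is homogeneous, nondecreasing and 2-Lipschitz in the maximum norm,

$$v\cdot\bar y(v)\le\mathbb E\,\bar G(v+h\xi)\le\bar G(v)+2h\le v\cdot(\bar z(a),a)+2h .$$

The function $\bar y$ is continuous. By the separation theorem, some convex combination of the vectors $\bar y(v)$ is at most $(\bar z(a),a)+2h\mathbf 1$. The same combination of the rules has the required property. ∎

## 4 Tightness of the error bounds

The following lower bounds apply to all aggregated models, including those whose customers do not occur in the original problem.

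**Theorem 2.** *(a) For every $K\ge1$ there is a normalized GTP, with at most $CK$ customers and with $d_{ij}=1$ for $i\ge2$, for which every aggregated model of size $K$ has $e\ge\kappa K^{-1-1/(2m)}$.*

*(b) For every $K\ge1$ there is a normalized TP for which every aggregated model of size $K$ has $e\ge\kappa K^{-1-1/(m-1)}$.*

*(c) Suppose that every normalized GTP with $m$ sources is encoded by a binary string, from which a function $\bar z$ satisfying (1) can be recovered. If $\varepsilon$ is small enough in terms of $m$, some string has length at least $\kappa\,\varepsilon^{-2m/(2m+1)}$.*

A *test function* is a function $\psi\in C_c^\infty((0,7)^m)$. Put $\|\psi\|=\int|\partial_1\cdots\partial_m\psi|\,du$ and note that $\sup|\psi|\le\|\psi\|$. For a customer with dual function $f(u)=\min_i(c_i+d_iu_i)$ define

$$
\langle f,\psi\rangle:=(-1)^m\int f\,\partial_1\cdots\partial_m\psi\,du=\int_{\mathbb R}\psi\Big(\frac{t-c_1}{d_1},\dots,\frac{t-c_m}{d_m}\Big)dt. \tag{9}
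$$

To verify the equality, write $f$, up to a constant, as the integral over $t$ of the indicator of $\{u:u_i>(t-c_i)/d_i\text{ for all }i\}$, and integrate in $u$ first. By Proposition 1,

$$|\langle H-\bar H,\psi\rangle|\le Ce\|\psi\|. \tag{10}$$

We first show that an accurate model essentially inherits the unit multipliers of the original.

**Lemma 2.** *Let (OP) be normalized, with all $d_{1j}\ge1/3$ and with $d_{ij}=1$ for $i\in I$, where $I=S$ or $I=S\setminus\{1\}$. Suppose that an aggregated model of size $K$ has error $e$. Then there are at most $K$ customers with unit multipliers on $I$, dual functions $\hat f_k$ and demands $\pi_k>0$, such that $\sum_k\pi_k\le1+Ce$ and, for every test function,*

$$\Big|\Big\langle H-\sum_k\pi_k\hat f_k,\ \psi\Big\rangle\Big|\le Ce\|\psi\|.$$

**Proof.** Put $v_i=1$ for $i\in I$, and $v_1=3$ if $1\notin I$. For $i\in I$ let $v^i$ be the vector $2v$ with coordinate $i$ replaced by $1$. Both $H(tv)/t$ and $H(tv^i)/t$ tend to $1$ as $t\to\infty$. The corresponding limits for $\bar H$ are within $Ce$ of $1$.

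Denote the aggregated data by $\bar b_k,\bar d_{ik}$ and put $\mu_k=\min_lv_l\bar d_{lk}$. Since $\min_lv^i_l\bar d_{lk}\ge\min(\bar d_{ik},2\mu_k)$, we obtain

$$
\sum_k\bar b_k\mu_k\le1+Ce,\qquad\sum_k\bar b_k\min(\bar d_{ik}-\mu_k,\ \mu_k)\le Ce\quad(i\in I), \tag{11}
$$

where all terms are nonnegative.

Delete the customers with $\bar d_{ik}>2\mu_k$ for some $i\in I$. By (11), the sum of $\bar b_k\mu_k$ over them is at most $Ce$. By (9), each contributes at most $7\bar b_k\mu_k\sup|\psi|$ to $|\langle\bar H,\psi\rangle|$.

For the other customers replace $\bar d_{ik}$ by $\mu_k$ for $i\in I$. By (11), this changes $\bar H$ by at most $Ce$ on $[0,7]^m$. Finally, divide the coefficients of customer $k$ by $\mu_k$, put $\pi_k=\bar b_k\mu_k$, and use (10). ∎

Up to an additive constant, a customer with unit multipliers at the sources $2,\dots,m$ has the dual function

$$
f_w(u)=\min\Big\{\frac{u_1+\beta}{\alpha},\ u_2,\ u_3+\omega_3,\ \dots,\ u_m+\omega_m\Big\},\qquad w=(\alpha,\beta,\omega)\in(0,\infty)\times\mathbb R^{m-1}.
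$$

Divide $[2,3]\times[0,1]^{m-1}$ into $n=q^m$ equal cubes. Let $Q_j$ be their interiors and $w_j=(\alpha_j,\beta_j,\omega_j)$ their centers. The customers $w_j$ have costs and multipliers in $[0,1]$.

**Lemma 3.** *For every $Y\subseteq\{1,\dots,n\}$ there is a test function with $\|\psi\|\le Cq^{m+1/2}$ such that*

$$|\langle f_{w_j},\psi\rangle-1|\le\tfrac1{16}\quad(j\in Y),\qquad|\langle f_w,\psi\rangle|\le\tfrac1{16}\quad\Big(w\notin\bigcup_{j\in Y}Q_j\Big).$$

**Proof.** If $\varphi\in C_c^\infty(1,2)$ and $g$ is the second derivative of a function in $C_c^\infty(\mathbb R)$, then

$$
\Big|\int\varphi(t)\,g(\xi t-\eta)\,dt\Big|\le C_{\varphi,g}\,(1+|\xi|+|\eta|)^{-3}. \tag{12}
$$

Indeed, the integral is bounded and vanishes unless $|\eta|\le2|\xi|+C_g$. Two integrations by parts show that it is $O(|\xi|^{-3})$.

Fix such $\varphi$ and $g$ with $\int\varphi=1$, $g(0)=1$ and $g$ supported in $(-1,1)$. Let $h=1/(Mq)$, where $M\ge2$. Define $\psi=\sum_{j\in Y}\psi_j$, where

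$$
\psi_j(u)=\varphi(u_2)\,g\Big(\frac{u_1-\alpha_ju_2+\beta_j}h\Big)\prod_{i\ge3}g\Big(\frac{u_2-u_i-\omega_{ij}}h\Big).
$$

These are test functions, and (9) gives

$$
\langle f_w,\psi_j\rangle=\int\varphi(t)\,g\Big(\frac{(\alpha-\alpha_j)t-(\beta-\beta_j)}h\Big)dt\ \prod_{i\ge3}g\Big(\frac{\omega_i-\omega_{ij}}h\Big).
$$

This equals $1$ at $w=w_j$. For a given $w$, all indices $j$ with a nonzero product have the same $\omega_j$, and $|\omega_i-\omega_{ij}|<1/(2q)$ for all $i\ge3$. If moreover $w\notin Q_j$, then $(\alpha_j,\beta_j)$ is at distance at least $1/(2q)$ from $(\alpha,\beta)$. These points lie on a planar lattice of mesh $1/q$, so (12) yields

$$\sum_{j:\,w\notin Q_j}|\langle f_w,\psi_j\rangle|\le CM^{-3}.$$

Fix $M=M(m)$ so that this is at most $1/16$. The two displayed properties in the lemma follow.

It remains to estimate $\|\psi\|$. By the product rule, $\partial_1\cdots\partial_m\psi$ is a sum of $m$ expressions $h^{-m}\sum_{j\in Y}\theta_j\tilde\psi_j$, where $|\theta_j|\le3$. Here $\tilde\psi_j$ has the same form as $\psi_j$, with its factors replaced by derivatives of orders independent of $j$. Call its first two factors $\tilde\varphi$ and $\tilde g$.

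If $\omega_j\ne\omega_{j'}$, then $\tilde\psi_j$ and $\tilde\psi_{j'}$ have disjoint supports. Otherwise, integration in all variables except $u_2$ gives

$$
\int\tilde\psi_j\tilde\psi_{j'}\,du=Ch^{m-1}\int\tilde\varphi(t)^2\,R\Big(\frac{(\alpha_j-\alpha_{j'})t-(\beta_j-\beta_{j'})}h\Big)dt,
$$

where $R(x)=\int\tilde g(y)\tilde g(y+x)\,dy$. The function $R$ is again the second derivative of a function in $C_c^\infty(\mathbb R)$. By (12), the absolute row sums of the Gram matrix of the $\tilde\psi_j$ are at most $Ch^{m-1}$. Therefore

$$\int\Big(\sum_{j\in Y}\theta_j\tilde\psi_j\Big)^2du\le Cnh^{m-1}\le C/h.$$

The Cauchy–Schwarz inequality on $(0,7)^m$ gives $\|\psi\|\le Ch^{-m-1/2}$. ∎

**Proof of Theorem 2.** (a) Let $q=\lceil(2K)^{1/m}\rceil$ and give each customer $w_j$ the demand $1/n$. Apply Lemma 2, with $I=S\setminus\{1\}$, to any aggregated model of size $K$. We may assume $\sum_k\pi_k\le2$, since otherwise $e\ge\kappa$.

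Let $Y$ index the cubes $Q_j$ that contain the parameter of none of the customers $\hat f_k$. Then $|Y|\ge n/2$, and the function of Lemma 3 satisfies

$$
Ce\,q^{m+1/2}\ge\Big\langle H-\sum_k\pi_k\hat f_k,\ \psi\Big\rangle\ge\frac12-\frac1{16}-\frac2{16}.
$$

This proves (a).

(b) Let $q=\lceil(2K)^{1/(m-1)}\rceil$ and divide $[0,1]^{m-1}$ into $n=q^{m-1}$ equal cubes. For each center $\omega$ take a customer of demand $1/n$ with dual function $\min\{u_1,u_2+\omega_2,\dots,u_m+\omega_m\}$. Apply Lemma 2 with $I=S$. Up to constants, the functions $\hat f_k$ have the same form, with $\omega\in\mathbb R^{m-1}$.

Some open cube, with center $\omega^*$, contains none of their parameters. With $h=1/(2q)$ put

$$\psi(u)=\varphi(u_1)\prod_{i\ge2}g\big((u_1-u_i-\omega_i^*)/h\big).$$

By (9), $\langle H,\psi\rangle=1/n$ and $\langle\hat f_k,\psi\rangle=0$ for all $k$. Also $\|\psi\|\le Ch^{-m}h^{m-1}$. Hence $e\ge\kappa h/n\ge\kappa K^{-m/(m-1)}$.

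(c) Return to the $n=q^m$ customers $w_j$, with $q$ even. There are at least $2^n/(n+1)$ index sets of size $n/2$. By Hoeffding's inequality, a Hamming ball of radius $n/4$ has at most $2^n\exp(-n/8)$ elements. A greedy choice thus gives at least $\exp(n/8)/(n+1)$ sets of size $n/2$ such that $|Z\setminus Z'|\ge n/8$ for any two of them.

Give the customers in $Z$ the demand $2/n$, and let $H_Z$ be the dual function of this problem. Lemma 3 with $Y=Z\setminus Z'$ gives $\langle H_Z-H_{Z'},\psi\rangle\ge1/8$. By (10), the error between the two problems is at least $\kappa q^{-m-1/2}$.

Choose the largest even $q$ for which this exceeds $2\varepsilon$. By (1), two problems with the same string have mutual error at most $2\varepsilon$. All these problems therefore have different strings, and one of the strings has length at least $\kappa n\ge\kappa\,\varepsilon^{-2m/(2m+1)}$. ∎

## 5 Comparison with clustering

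Put $\nu=2m-2$ for the GTP and $\nu=m-1$ for the TP.

**Theorem 3.** *Let $K\ge1$. In each of the two classes, every normalized problem has a partition into at most $K$ clusters with $e\le CK^{-2/\nu}$. In each class there is also a normalized problem for which every clustering of size $K$, even with split demands, has $e\ge\kappa K^{-2/\nu}$.*

Represent a customer by the vector $p=(c,d)\in\mathbb R^{2m}$ and write $f(u;p)=\min_i(c_i+d_iu_i)$. This function is concave and positively homogeneous in $p$. Cluster $k$ contributes $f(u;\sum_jb_{jk}p_j)$ to $\bar H$, so $\bar H\ge H$.

For the upper bound we use the theorem of Chazelle and Welzl [6]: any $n$ points in $\mathbb R^\nu$ can be ordered so that each hyperplane strictly separates at most $C_\nu n^{1-1/\nu}$ consecutive pairs. For $\nu=1$ this is simply sorting.

**Proof.** *Upper bound.* Subtracting a constant from all costs of a customer does not change $\bar H-H$ for any partition. Neither does replacing $(b_j,p_j)$ by $(tb_j,p_j/t)$. We may therefore assume that each customer has a zero cost, that its largest coefficient is one, and that $\sum_jb_j\le1$. The points $p_j$ then lie on at most $2m^2$ faces of $[0,1]^{2m}$, each of dimension $\nu$.

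We treat the faces separately, allowing $\lfloor K/(2m^2)\rfloor$ clusters for each. Bounded values of $K$ are covered by enlarging $C$.

Suppose that a face has $n$ customers, with $n$ large. Take the $\lfloor n/2\rfloor$ of smallest demand; each has demand at most $2/n$. Order them as in [6] and form disjoint consecutive pairs. Integrating the number of separated pairs over the hyperplanes orthogonal to each coordinate axis shows that the lengths of the pairs sum to at most $Cn^{1-1/\nu}$. Thus half of the pairs have length at most $Cn^{-1/\nu}$. Merge these pairs. The merged customers stay in the face, and the number of customers falls by a constant factor.

Fix $u\ge0$. If a pair is strictly separated by none of the hyperplanes $c_i+u_id_i=c_l+u_ld_l$, then a source that is cheapest at its midpoint is cheapest at both ends. Merging such a pair does not change the dual function at $u$. There are at most $Cn^{1-1/\nu}$ other merged pairs, and each changes it by at most $Cn^{-1-1/\nu}(1+|u|_1)$.

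The error of the step is therefore at most $Cn^{-2/\nu}$. Repeating the step and summing a geometric series proves the upper bound.

*Lower bound.* Let $q=\lceil(2K)^{1/\nu}\rceil$. Put $c_m=0$ and $d_m=1$. For $i<m$ let $c_i$ and $d_i$ range independently over $\{\frac12+\frac l{2q}:l=1,\dots,q\}$; for the TP keep $d_i=1$. Give each of these $n=q^\nu$ customers the demand $1/n$.

For two customers $p,p'$ put

$$\Gamma(u)=f(u;p+p')-f(u;p)-f(u;p')\ge0.$$

If $p\ne p'$, they differ by at least $1/(2q)$ in a coefficient of some source $i<m$. Restrict the prices to $u_i\in[0,1]$, $u_m\in[0,2]$, and $u_l\in[4,5]$ for the other sources. Only the sources $i$ and $m$ can then be cheapest. With $A=c_i+d_iu_i$ and $A'=c_i'+d_i'u_i$ we have

$$\Gamma=\min(A+A',2u_m)-\min(A,u_m)-\min(A',u_m).$$

Its integral over $u_m$ is $(A-A')^2/4$. Integrating over the remaining prices gives

$$\int_{[0,5]^m}\Gamma(u)\,du\ge\kappa q^{-2}\qquad(p\ne p'). \tag{13}$$

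Consider a cluster of demand $B_k>0$. Draw $p$ and $p'$ independently with probabilities $b_{jk}/B_k$. By concavity, the contribution of the cluster to $\bar H-H$ is

$$B_k\big(f(u;\mathbb Ep)-\mathbb Ef(u;p)\big)\ge\tfrac12B_k\,\mathbb E\,\Gamma(u).$$

Since $b_{jk}\le1/n$, the probability of $p=p'$ is at most $1/(nB_k)$. By (13),

$$\int_{[0,5]^m}(\bar H-H)\,du\ge\tfrac12\kappa q^{-2}\sum_k\Big(B_k-\frac1n\Big)\ge\tfrac14\kappa q^{-2}.$$

Proposition 1 completes the proof. ∎

## 6 Conclusions

For a fixed number of sources, we have determined the worst-case order of the aggregation error when one model must serve all supply vectors. For the normalized GTP it is $K^{-1-1/(2m)}$. The bound is known a priori and needs no structure in the multipliers. It is attained by selecting customers and changing their demands, and no other model of the same size improves its order. Clustering has a strictly worse order for the GTP with $m\ge2$ and for the TP with $m\ge3$, however the clusters are chosen.

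The results concern problems with few sources and many customers. The constants in the proofs grow rapidly with $m$, and we make no claim about computational performance. For the GTP, the bound on the optimal value at unchanged supplies requires some slack, as stated in the Corollary. It remains to find the best dependence on $m$, and to decide how far the square-root loss in the disaggregation rule of Proposition 3 can be reduced.

## References

[1] C. Aistleitner and J. Dick, Low-discrepancy point sets for non-uniform measures, arXiv:1308.5049.

[2] E. Balas, Solution of large-scale transportation problems through aggregation, *Operations Research* 13 (1965) 82–93.

[3] J. Bourgain, J. Lindenstrauss and V. Milman, Approximation of zonoids by zonotopes, *Acta Mathematica* 162 (1989) 73–141.

[4] V. Braverman, V. Cohen-Addad, S. H.-C. Jiang, R. Krauthgamer, C. Schwiegelshohn, M. B. Toftrup and X. Wu, The power of uniform sampling for coresets, arXiv:2209.01901.

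[5] H.-J. Bungartz and M. Griebel, Sparse grids, *Acta Numerica* 13 (2004) 147–269.

[6] B. Chazelle and E. Welzl, Quasi-optimal range searching in spaces of finite VC-dimension, *Discrete & Computational Geometry* 4 (1989) 467–489.

[7] J. R. Evans, Aggregation in the generalized transportation problem, *Computers & Operations Research* 6 (1979) 199–204.

[8] L. Huang, J. Li, P. Lu and X. Wu, Coresets for constrained clustering: general assignment constraints and improved size bounds, arXiv:2301.08460.

[9] A. Kartowsky and I. Tal, Greedy-merge degrading has optimal power-law, *IEEE Transactions on Information Theory* 65 (2019) 917–934.

[10] I. S. Litvinchev and S. Rangel, Comparing aggregated generalized transportation models using error bounds, manuscript, September 2002. See also: Using error bounds to compare aggregated generalized transportation models, *Annals of Operations Research* 146 (2006).

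[11] S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, *SIAM Journal on Computing* 44 (2015) 1573–1582. Theorem numbering as in arXiv:1203.5747.

[12] J. Matoušek, Improved upper bounds for approximation by zonotopes, *Acta Mathematica* 177 (1996) 55–73.

[13] D. F. Rogers, R. D. Plante, R. T. Wong and J. R. Evans, Aggregation and disaggregation techniques and methodology in optimization, *Operations Research* 39 (1991) 553–582.

[14] J. W. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, arXiv:2307.15285.

[15] P. H. Zipkin, Bounds for aggregating nodes in network problems, *Mathematical Programming* 19 (1980) 155–177.
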